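# Sample Lower Bounds for ReLU Regression with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to recover a ReLU exactly under Massart noise. Diakonikolas, Park and Tzamos gave a polynomial-time algorithm that uses $\tilde O(d^3)$ samples under mild anti-concentration, against an adversary who sees the entire sample. We show that their problem has an information–computation gap in the low-degree polynomial model. For every constant noise rate in $(0,1/2)$, $\tilde O(d)$ samples determine the target. Yet for every fixed $\zeta>0$, polynomials of degree $d^{\Omega(1)}$ cannot detect it from $d^{9/8-\zeta}$ samples. At noise rate $0.499$ the exponent rises to $5/4$. These bounds hold for examples in general position, where linear regression has no such gap and where we reduce the cubic upper bound for ReLUs to a quadratic one. We also determine the information-theoretic sample complexity in all parameters, up to logarithmic factors.

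## 1 Introduction

Robustness to outliers often has a computational price. Under adversarial label noise, fitting even a single unit $\mathrm{ReLU}(w\cdot x)=\max\{0,w\cdot x\}$ is intractable in general. Semi-random noise models aim to avoid this price by letting chance decide which labels the adversary may change.

Diakonikolas, Park and Tzamos [DPT21] showed that this approach succeeds for ReLU regression. They recover the target exactly, in polynomial time, under very weak assumptions on the examples. Their algorithm uses $\tilde O(d^3)$ samples to find $d$ parameters, which suggests the following question:

> *Can a ReLU be recovered efficiently in their model from a nearly linear number of samples?*

We give evidence that it cannot. The obstacle is that their adversary acts after seeing the whole sample.

**Definition 1.1 (Massart Noise [DPT21]).** Let $\eta<1/2$ and $\gamma=1-2\eta$. The examples $x_1,\dots,x_m\in\mathbb R^d$ are drawn i.i.d. from $\mathcal D_x$. Independently, each sample is *corruptible* ($b_i=-1$) with probability $\eta$ and *clean* ($b_i=1$) otherwise. Clean samples have the label $y_i=\mathrm{ReLU}(w^*\cdot x_i)$. An adversary who knows $\mathcal D_x$, $w^*$ and every $(x_i,b_i)$ chooses the remaining labels.

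We call $\mathcal D_x$ *$(\rho,\lambda)$-regular* if, for all non-zero $r,w\in\mathbb R^d$,
$$\Pr[w\cdot x\ge0]\ge\lambda\qquad\text{and}\qquad\Pr[r\cdot x=0\mid w\cdot x\ge0]\le1-\rho .$$
For such distributions, Theorem 1.3 of [DPT21] recovers $w^*$ in polynomial time from $\tilde O(d^3/(\rho\lambda^2\gamma^2))$ samples. Throughout, *recovery* means outputting $w^*$ exactly with probability at least $9/10$.

### 1.1 Main Results

We begin with learners of unbounded running time.

**Theorem 1.2 (Information-Theoretic Sample Complexity).** *Let $d$ be sufficiently large, $\rho\in(0,1]$, $\lambda\in(0,1/2]$ and $\eta<1/2$. Recovery under all $(\rho,\lambda)$-regular distributions is possible with $\tilde O\big(\frac{d}{\rho\lambda\gamma^2}\big)$ samples and requires $\Omega\big(\frac{d}{\rho\lambda\gamma^2\log^2d}\big)$ samples.*

In particular, the factors $1/\rho$ and $1/\gamma^2$ in [DPT21] are both needed, and they multiply the dimension. This already depends on adaptivity. If the labeled samples are i.i.d., $\rho=1$ and $\lambda$ is constant, then $O(d+\gamma^{-2})$ samples suffice (Remark 2.2). At $\gamma=d^{-1/2}$, the two models need $\Theta(d)$ and $\tilde\Theta(d^2)$ samples respectively.

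Our main result concerns constant $\rho,\lambda,\eta$, for which $\tilde O(d)$ samples determine $w^*$.

**Theorem 1.3 (Low-Degree Lower Bound).** *Fix $\eta\in(0,1/2)$ and $\zeta\in(0,1/20]$. Let $(\nu,\lambda)=(9/8,\ \eta/40)$. If $\eta\ge0.499$, one may instead take $(\nu,\lambda)=(5/4,\ 1/10)$. For large $d$ and $4d/\lambda\le m\le d^{\nu-\zeta}$, there are distributions $\mathbb P$ and $\mathbb Q$ on $m$-tuples of labeled examples with the following properties.*

1. *$\mathbb P$ draws a pair $(\mathcal D_x,w^*)$ and then a sample as in Definition 1.1. With probability $1-o(1)$, $\mathcal D_x$ is $(1,\lambda)$-regular.*
2. *Under $\mathbb P$, with probability $1-o(1)$, $w^*$ fits more than $d$ non-zero labels. Under $\mathbb Q$, almost surely no vector does.*
3. *Every polynomial $F$ of degree at most $d^{\zeta/2}$ in the examples, whose coefficients may be arbitrary functions of the labels, satisfies*
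$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le O(d^{-\zeta/8})\sqrt{\mathrm{Var}_{\mathbb Q}F}.$$

Any learner that uses at most $d^{\nu-\zeta}$ samples distinguishes $\mathbb P$ from $\mathbb Q$: run it on a prefix of the sample and count the non-zero labels that its output fits. An efficient learner of this kind would therefore solve a testing problem on which all polynomials of degree $d^{\zeta/2}$ fail.

Theorem 1.3 is unconditional, but it concerns a restricted class of tests. It is not a reduction from a standard hardness assumption.

We complement it with two upper bounds for the case $\rho=1$, which contains our hard instances.

**Theorem 1.4 (Efficient Recovery).** *Under a $(1,\lambda)$-regular distribution, a ReLU can be recovered in polynomial time from $\tilde O(d^2/(\lambda\gamma^2))$ samples. If the target is linear and no proper subspace has positive mass, then $\tilde O(d/\gamma^2)$ samples suffice.*

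As in [DPT21], the running time may depend polynomially on the bit complexity of the samples and the target. We do not close the gap between $\nu$ and $2$.

### 1.2 Technical Overview

**Why Massart Noise Helps.** Let $s_i=1$ if $y_i>0$ and $s_i=-1$ otherwise. If weights $\omega_i\ge0$ are chosen independently of the corruptible set, then
$$\mathbb E\sum_i\omega_is_i\,(w^*\cdot x_i)\ \ge\ \gamma\,\mathbb E\sum_i\omega_i|w^*\cdot x_i| .$$
Thus first moments carry information about $w^*$. For linear functions, one set of weights computed from the unlabeled examples is enough. For ReLUs, the algorithm of [DPT21] recomputes its weights on the positive side of its current guess. These weights depend on the labels, so an adaptive adversary can correlate them with the corruptible set.

**Blocks and Heavy Samples.** Half of our coordinates split the sample into $d/2$ small blocks, each consisting of two opposite buckets. The other coordinates are Gaussian except along one hidden direction. The component $\xi$ along that direction is usually tiny, and rare large values give it unit variance. One large value can offset the first moment of an entire block. The adversary inspects these samples before deciding how the labels of the block should look.

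**A Chain of Imitations.** Suppose that a bucket lies well inside the flat part of the ReLU. Its clean labels are zero whatever $\xi$ is, so its corrupted labels can cancel the signal of other blocks. However, the opposite bucket is then entirely positive. At small $\eta$, a learner can recognize such a block and discard it.

We therefore join these blocks to the ordinary ones by a chain of intermediate classes, each able to imitate its neighbors. An intermediate block imitates a neighbor only when all of its heavy samples are corruptible, and it then uses them to cancel that neighbor's signal. Wherever the learner cuts the chain, the first moments vanish on both sides.

**The Exponents.** We cancel first moments exactly and second moments approximately. If $|\xi|\le M$, the third moments are undetectable by low-degree tests when $mM^2\ll d^{3/2}$. For blocks of size about $S$, the chain needs $M^2\approx S^3$, which gives $S=d^{1/8}$. For $\eta$ near $1/2$, a direct construction needs only $M^2\approx S$, which gives $S=d^{1/4}$.

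### 1.3 Related Work

**ReLU Regression.** The closest earlier lower bound is that of Diakonikolas, Kane, Ren and Sun [DKRS22]. They prove super-polynomial Statistical Query hardness for Massart ReLU regression with no distributional assumptions. We know of no earlier super-linear lower bound under the assumptions of [DPT21]. Information–computation tradeoffs for linear regression in other contamination models appear in [DKS19, DGK+25, DGK+26, ABCS26].

**Comparison of Noise Models.** An adaptive Massart adversary for halfspaces is considered in [CKMY20, Appendix B]. Blanc and Valiant [BV24] show that adaptive and oblivious adversaries are equivalent, in a broad framework, up to a polynomial increase in sample size. Information-theoretic separations are known for mean testing [CHL+23] and for support size estimation [BV24].

**Low-Degree Lower Bounds.** We use the framework of [Hop18, KWB19]. Moment matching along a hidden direction comes from [DKS17], and its use against robust regression from [DKS19]. Our Hermite calculation extends that of Mao and Wein [MW21] for a planted sparse vector to dependent samples. Low-degree predictions can fail, for example because of lattice reduction [ZSWB22]; see also [JV26, Mao26]. We give $\xi$ a continuous tail to avoid the discrete structure that lattice methods exploit.

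## 2 Warm-up: The Information-Theoretic Sample Complexity

We first record a consequence of uniform convergence.

**Lemma 2.1 (Clean Majorities).** *Consider a family of sets of VC dimension $O(d)$, each of mass at least $p$. With $m=\tilde O(d/(p\gamma^2))$ samples, the following holds with probability $0.99$. Every set contains at least $pm/2$ samples, and at most a $(1/2-\gamma/4)$-fraction of them are corruptible.*

*Proof.* The family induces $G=m^{O(d)}$ subsets on any $2m$ points. By the relative VC inequality [AS93], with probability $1-4Ge^{-mt^2/4}$ every set of mass $P$ has empirical mass at least $P-t\sqrt P$. Take $t=\sqrt p/2$ and condition on the examples. By Hoeffding's inequality, each induced subset violates the second claim with probability at most $e^{-\gamma^2pm/16}$. A union bound finishes the proof. ∎

*Proof of Theorem 1.2.* For the upper bound, let $w\ne w^*$. The two ReLUs differ whenever $(w+w^*)\cdot x\ge0$ and $(w-w^*)\cdot x\neq0$, so they differ on mass at least $\rho\lambda$. Apply Lemma 2.1 to the disagreement regions. It follows that $w^*$ fits strictly more labels than any other vector.

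For the lower bound, let $g$ be uniform on $[-\frac1{4d},\frac1{4d}]^d$ and let $(j,\sigma)$ be uniform on $[d-1]\times\{\pm1\}$. Set
$$x=\begin{cases}0&\text{with probability }\lambda(1-\rho),\\ \sigma e_j+g&\text{with probability }2\rho\lambda,\\ -e_d+g&\text{otherwise.}\end{cases}$$
Every closed homogeneous halfspace has mass at least $\lambda$, and every homogeneous hyperplane has mass $\lambda(1-\rho)$. Hence this distribution is $(\rho,\lambda)$-regular.

Draw the target $w$ with independent coordinates, with $w_d$ uniform on $[1,2]$ and the others uniform on $[-2,-1]\cup[1,2]$. The examples $\sigma e_j+g$ form the *bucket* $(j,\sigma)$, which is *active* for $w$ if $\sigma w_j>0$. Correct labels are positive exactly in the active buckets.

Suppose that $m\le c_0d/(\rho\lambda\gamma^2\log^2d)$ for a small constant $c_0$. If $\rho\lambda m\le d/10$, then with probability $1-o(1)$ fewer than $d$ correct labels are positive, and recovery is impossible even without noise. Otherwise, with probability $1-o(1)$, every bucket has at most $N=O(\rho\lambda m\log d/d)$ samples, where $\gamma\sqrt{N\log d}=O(\sqrt{c_0})$. Fix such examples.

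For each bucket, let $\Omega$ be the set of sign vectors on its samples whose sum is at most $4\sqrt{N\log d}$ in absolute value. By Hoeffding's inequality, with probability $1-o(1)$ the vector $(b_i)$ of every bucket lies in its set $\Omega$. We condition on this event. The probability of $b$ is proportional to $\big(\frac{1+\gamma}{1-\gamma}\big)^{\sum_i b_i/2}$. For small $c_0$, its density $f$ with respect to the uniform law on $\Omega$ therefore lies in $[0.9,1.1]$.

Now draw two independent targets $w,w'$ and label the buckets independently:

- If a bucket is active for both targets, draw $a\in\Omega$ uniformly. Label sample $i$ according to $w$ if $a_i=1$, and according to $w'$ otherwise.
- If it is active for exactly one target, draw $a\in\Omega$ with density $2f-1$. Label sample $i$ according to that target if $a_i=1$, and by $0$ otherwise.

All other labels are $0$. This experiment is symmetric in $w$ and $w'$. We claim that it is a legal corruption of $w$.

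Fix $w$ and $j$. On the bucket that is active for $w$, put $b=a$. This vector has density $\frac12+\frac12(2f-1)=f$. Given $b$, the event $E$ that $w'$ is active on the opposite bucket has probability $1-1/(2f(b))\le0.55$.

On $E$, put $b'=-a$ on the opposite bucket. This vector has density at most $1.2$. Since $0.55\cdot1.2<0.9$, we can draw $b'$ on the complement of $E$ so that its overall density given $b$ is the density $f$ of that bucket.

The signs now have the required product law, and every sample of sign $+1$ carries the label of $w$. The adversary can therefore draw the labels from their conditional law given the signs, which proves the claim. A successful learner outputs $w$ with probability at least $9/10-o(1)$. By symmetry it outputs $w'\neq w$ with the same probability, a contradiction. ∎

**Remark 2.2.** Suppose that $\rho=1$ and that the labeled samples are i.i.d., with error probability at most $\eta$ at each $x$. Draw $m=\lceil100d/\lambda^2\rceil$ samples. List the zero vector and all vectors that fit at least $\lambda m/4$ non-zero labels. By a Chernoff bound, the list contains $w^*$ with high probability. Two distinct vectors share fewer than $d$ such labels, so by inclusion–exclusion the list has size $O(1/\lambda)$. Pairwise comparisons on $O(\log(2/\lambda)/(\lambda\gamma^2))$ fresh samples then identify $w^*$.

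## 3 Low-Degree Hardness of ReLU Regression

In this section we prove Theorem 1.3. Implied constants may depend on $\eta$ and $\zeta$. We take $S\in\{d^{1/8},d^{1/4}\}$ and $m\le Sd^{1-\zeta}$, and we set
$$n=\lfloor d/2\rfloor,\qquad N=20Sd^{-\zeta},\qquad\kappa=2^{-d},\qquad\Lambda=\mathrm{diag}(\kappa I_n,I_{d-n}).$$

### 3.1 Block Instances and a Structural Condition

Each of our constructions specifies a distribution on finitely many *classes* and an offset $u(c)\in[-1,1]$ for each class $c$. For each $c$ and $\sigma\in\{\pm1\}$, it also specifies the law of a real variable $\xi$, with $\sigma u(c)+\xi\ne0$ almost surely.

**The Instance.** Draw classes $c_1,\dots,c_n$ independently, and an independent uniform unit vector $v\in\mathbb R^{d-n}$. Put
$$u=(u(c_j))_{j\le n},\qquad w^*=\Big(u,\ \sqrt{1-\kappa^2\|u\|^2}\,v\Big),\qquad\tilde v=\Lambda w^*,$$
so that $\|\tilde v\|=1$. To draw an example, choose a *block* $j\in[n]$ and a *bucket* $\sigma\in\{\pm1\}$ uniformly. Draw $\xi$ from the law for $(c_j,\sigma)$, draw $g\sim\mathcal N(0,I_d)$, and set
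$$z=\xi\tilde v+(I-\tilde v\tilde v^{\top})g,\qquad x=\sigma e_j+\Lambda z .$$
Then $w^*\cdot x=\sigma u(c_j)+\xi$. The parameter $\kappa$ serves only to put the examples in general position.

**The Adversary.** The adversary treats the blocks independently. From the class of a block and the triples $(\sigma_i,\xi_i,b_i)$ of its samples, it chooses a *profile* $\theta_j$ and then the labels. It may use these latent variables because it can draw them from their conditional law given the examples. A block with more than $N$ samples gets a default profile and is left uncorrupted. This defines $\mathbb P$.

**The Null Distribution.** Let $\Pi$ be the record of all $(j_i,\sigma_i,y_i)$ and all profiles. Under $\mathbb Q$, the record has the same law as under $\mathbb P$. However, $x_i=\sigma_ie_{j_i}+\Lambda z_i$, where the $z_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\Pi$.

**Lemma 3.1 (Regularity).** *Suppose that, in at least a $q$-fraction of the blocks, the law of $\xi$ does not depend on $\sigma$ and gives each sign probability at least $p$. Then $\mathcal D_x$ is $(1,pq/2)$-regular. Moreover, part 1 of Theorem 1.3 implies part 2.*

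*Proof.* For $r\neq0$ we have $r\cdot x=\sigma r_j+(\Lambda r\cdot\tilde v)\xi+G$, where $G$ is a centered Gaussian independent of $(j,\sigma,\xi)$. It is non-degenerate unless $r$ is parallel to $w^*$, and $w^*\cdot x\ne0$ almost surely. Thus $\rho=1$. In the blocks described, $\sigma r_j+G$ is symmetric and independent of $\xi$, so $r\cdot x\ge0$ with probability at least $p/2$.

Under $\mathbb P$, a $(1,\lambda)$-regular instance has at least $\lambda m/2\ge2d$ clean positive labels in expectation, and a Chernoff bound applies. Under $\mathbb Q$, given $\Pi$, the examples are independent and have densities. Hence any $d+1$ equations $w\cdot x_i=y_i$ with $y_i\ne0$ are almost surely inconsistent. ∎

The next lemma reduces part 3 to properties of a single block. Only the marginals of individual samples require cancellation.

**Lemma 3.2 (Structural Condition for Hardness).** *Let $C\geq1$ be a constant, and suppose that $\xi^2\le M^2:=C\sqrt d/S$ always. Suppose also that some profiles are designated typical, and that in every block with at most $N$ samples:*

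- *(a) $\mathbb E[\xi_i\mid\Pi]=0$ for every sample $i$.*
- *(b) Given the size of the block, its profile is typical with probability at least $1-C/S$. When it is typical, $|\mathbb E[\xi_i^2\mid\Pi]-1|\le C/S$.*
- *(c) For all disjoint sets $I,J$ of samples in the block,*
$$\mathbb E\Big[\prod_{i\in I}|\xi_i|\prod_{i\in J}\xi_i^2\ \Big|\ \Pi\Big]\le C^{|I|+|J|}S^{-|I|/2}.$$

*Then part 3 of Theorem 1.3 holds.*

*Proof.* Let $k=\lfloor d^{\zeta/2}\rfloor$. Let $h_a$ be the orthonormal Hermite polynomials, and write $h_\alpha(\xi)=\prod_ih_{\alpha_i}(\xi_i)$ for a multi-index $\alpha$. For a single sample,
$$\mathbb E\big[e^{s\cdot z-\|s\|^2/2}\mid\xi,\tilde v\big]=e^{\xi(s\cdot\tilde v)-(s\cdot\tilde v)^2/2}.$$
Comparing coefficients gives $\mathbb E[h_\beta(z)\mid\xi,\tilde v]=\sqrt{|\beta|!/\beta!}\;h_{|\beta|}(\xi)\,\tilde v^\beta$ for $\beta\in\mathbb N^d$.

Given $\Pi$, expand $F$ in the Hermite basis of $(z_1,\dots,z_m)$. The constant term has the same mean under $\mathbb P$ and $\mathbb Q$. By Cauchy–Schwarz,
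$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\mathrm{Var}_{\mathbb Q}F\cdot\mathbb E\,\Delta(\Pi),\qquad\Delta(\Pi)=\sum_{\substack{\alpha\in\mathbb N^m\\1\le|\alpha|\le k}}\big\|\mathbb E[h_\alpha(\xi)\,\tilde v^{\otimes|\alpha|}\mid\Pi]\big\|^2 .$$
It remains to show that $\mathbb E\Delta=O(d^{-\zeta/4})$.

The formula $h_a(\xi)=\mathbb E(\xi+\mathrm iG)^a/\sqrt{a!}$ for $G\sim\mathcal N(0,1)$, together with $\mathbb E|G|^a\le\sqrt{a!}$, gives
$$|h_a(\xi)|\le2^{a-1}(1+|\xi|^a).\tag{1}$$
In particular, $\Delta\le d^{O(k)}$ always. By Chernoff bounds, except with probability $d\,2^{-N}+2^{-\Omega(d/S)}$, all blocks have at most $N$ samples and only $O(d/S)$ of them are atypical. Since $N\ge d^{3/40}$ and $k\le d^{1/40}$, the remaining records contribute negligibly. Fix a record with these two properties.

We have $\|\tilde v-(0,v)\|\le2\kappa\sqrt d$, so replacing $\tilde v$ by $(0,v)$ changes $\Delta$ by at most $d^{O(k)}2^{-d}$. The vector $v$ is independent of $(\xi,\Pi)$. If $v'$ is an independent copy of it and $a\le k$, then
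$$\|\mathbb Ev^{\otimes a}\|^2=\mathbb E(v\cdot v')^a\le t^a,\qquad t:=\sqrt{2k/d}.$$
The blocks are independent given $\Pi$. Hence, up to a negligible term, $\Delta\le\exp(\sum_jG_j)-1$, where
$$G_j=\sum_{\alpha\ne0\text{ supported in block }j}t^{|\alpha|}\,\mathbb E[h_\alpha(\xi)\mid\Pi]^2 .$$

Put $B_1=C/\sqrt S$ and $B_a=2^aCM^{a-2}$ for $a\ge2$. Using $|\xi|^a\le M^{a-2}\xi^2$ in (1) and applying (c), we obtain $|\mathbb E[h_\alpha\mid\Pi]|\le\prod_{\alpha_i\ne0}B_{\alpha_i}$ within a block. Since $tM^2=o(1)$ and $t\le1/S$,
$$\sum_{a\ge3}t^aB_a^2=O(t^3M^2),\qquad B:=\sum_{a\ge1}t^aB_a^2=O(t/S).$$

We now split $\sum_jG_j$ according to the support of $\alpha$.

- Indices of degree one contribute $0$, by (a).
- Indices of degree two on one sample contribute $O\big(mt^2/S^2+(d/S)Nt^2\big)=O(kd^{-\zeta})$, by (b) and (c).
- Indices of higher degree on one sample contribute $O(mt^3M^2)=O(k^{3/2}d^{-\zeta})$.
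- Indices on two or more samples contribute at most $n\sum_{s\ge2}(NB)^s=O(kd^{-2\zeta})$.

The total is $O(d^{-\zeta/4})$, as required. ∎

### 3.2 Special Case: Noise Rate Near $1/2$

We first prove Theorem 1.3 with $\nu=5/4$. An adversary can ignore corruptible samples at random, so we may take $\eta=0.499$ and $\gamma=0.002$. Let $S=d^{1/4}$ and $\epsilon=1/S$.

**The Distribution.** Let $R$ take the values $1,4,11$ with probabilities $\frac7{16},\frac8{16},\frac1{16}$. Put $\psi=1$ if $R=4$ and $\psi=-1$ otherwise. Then
$$\mathbb E\psi=\mathbb E[\psi R^2]=0,\qquad\mathbb E[\psi R]=\tfrac7{25}\,\mathbb ER.\tag{2}$$

With probability $1-\epsilon$ a sample is *light*. It then has $p=2$ with probability $4/5$ and $p=-3$ otherwise. With probability $\epsilon$ it is *heavy*, and
$$p=-\frac{1-\epsilon}{\epsilon}\cdot\frac{RW}{\mathbb E[RW]},$$
where $W$ is independent of $R$ and uniform on $[1,2]$. Thus $\mathbb Ep=0$ and $D^2:=\mathbb Ep^2=\Theta(S)$. We set $\xi=p/D$ in all classes and buckets, so that $\xi^2=O(S)=O(\sqrt d/S)$.

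The class $c$ is uniform on $\{\pm1\}$, and $u(c)=5c/(2D)$. Call bucket $\sigma$ *active* if $\sigma=c$. The correct label is $Y=9/(2D)$ if the bucket is active and $p=2$, and it is $0$ otherwise. Lemma 3.1 gives $\lambda=1/10$.

**The Labels.** The profiles are $\theta=\pm1$, and both are typical. Call bucket $\sigma$ *bright* if $\sigma=\theta$ and *dim* otherwise. Put $\pi=\eta$ in the bright bucket and $\pi=\eta-0.05$ in the dim one.

Given $\theta$, the adversary flips corruptible labels independently between $0$ and $Y$. The flip probabilities are chosen so that, averaged over $b_i$, the label is $Y$ with probability $\pi+\delta$ if $p=2$, with probability $\pi-4\delta$ if $p=-3$, and with probability $\pi$ if the sample is heavy. The value of $\delta$ is as follows.

| | bright | dim |
|---|---|---|
| active | $\gamma$ | $\gamma+0.05$ |
| inactive | $0$ | $-\delta'$ |

Here $\delta'=(\gamma+0.05)/9+\gamma(\eta-0.05)/\eta<0.008$. In all cases the probability of a wrong label lies in $[0,\eta]$, so the rule is legal.

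**The Profile.** For a heavy sample in the active bucket, put
$$\phi_i=\frac{90\gamma}{7}\,\psi_i\cdot\begin{cases}1/\eta&\text{if it is corruptible},\\-1/(1-\eta)&\text{if it is clean}.\end{cases}$$
For all other samples put $\phi_i=0$. Order the samples of the block and define
$$\chi_i=\frac{\mathbf 1\{i\text{ is light}\}}{1-\epsilon},\qquad\Phi=\sum_i\phi_i\prod_{i'<i}\chi_{i'} .$$
Only the first heavy sample can contribute to $\Phi$. Since $N\epsilon=o(1)$, we have $|\Phi|\le0.052\,(1-\epsilon)^{-N}<0.1$. The adversary chooses $\theta=c$ with probability $0.9+\Phi$.

**Verifying the Structural Condition.** Let $\mathbb E_{c,\theta}$ refer to the product experiment in which the class is $c$ and the labeling rule for $\theta$ is always used. In this experiment, light and heavy samples both receive the label $Y$ with probability $\pi$. Hence the law of $(\sigma_i,y_i)$ does not depend on $c$, and heaviness is independent of $(\sigma_i,y_i)$. Together with (2), this gives
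$$\mathbb E_{c,\theta}[\chi_i\mid\sigma_i,y_i]=1,\qquad\mathbb E_{c,\theta}[\phi_i\mid\sigma_i,y_i]=\mathbb E_{c,\theta}[\phi_ip_i^2\mid\sigma_i,y_i]=0.\tag{3}$$

Let $q_c=0.9$ if $c=\theta$ and $q_c=0.1$ otherwise. For any function $\Gamma$ of the values $p_i$ in the block, Bayes' rule gives
$$\mathbb E[\Gamma\mid\Pi]=\sum_{c=\pm1}\mathbb E_{c,\theta}\big[\Gamma\cdot(q_c+c\theta\Phi)\ \big|\ (\sigma_i,y_i)_i\big].\tag{4}$$
The normalizing constant is $1$ by (3). If $\Gamma$ depends only on $p_i$, then (3) also lets us replace $\Phi$ by $\phi_i$ in (4).

Taking $\Gamma=p_i^2$ gives $\mathbb E[p_i^2\mid\Pi]=D^2+O(1)$, which is (b). The weights $q_c+c\theta\Phi$ lie in $[0,1]$. In each product experiment, $|p_i|$ and $p_i^2$ have conditional means $O(1)$ and $O(D^2)$. This proves (c).

For (a), direct calculation gives
$$\mathbb E_{c,\theta}[p\,\mathbf 1_{y=Y}\mid\sigma]=4(1-\epsilon)\delta,\qquad\mathbb E_{c,\theta}[\phi\,p\,\mathbf 1_{y=Y}\mid\sigma]=-3.6\,(1-\epsilon)\,\frac{\gamma\pi}{\eta}\,\mathbf 1_{\sigma=c}.$$
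The second identity uses (2) and the fact that a heavy sample labeled $Y$ is corruptible. By (4), when $y_i=Y$ the mean $\mathbb E[p_i\mid\Pi]$ equals $(1-\epsilon)/\pi$ times
$$\begin{aligned}&0.9\cdot4\gamma-3.6\gamma=0&&\text{in the bright bucket,}\\&-0.9\cdot4\delta'+0.1\cdot4(\gamma+0.05)+3.6\,\gamma(\eta-0.05)/\eta=0&&\text{in the dim bucket.}\end{aligned}$$
Since $\mathbb E_{c,\theta}[p\mid\sigma]=\mathbb E_{c,\theta}[\phi p\mid\sigma]=0$, the mean also vanishes when $y_i=0$. Lemma 3.2 now applies. ∎

### 3.3 The General Case: Proof of Theorem 1.3

Fix any $\eta\in(0,1/2)$. Let $S=d^{1/8}$, $L=\lceil8/\eta\rceil$ and $K=360/\eta$. All labels lie in $\mathcal Y=\{0,Y_1,Y_2,Y_3\}$, where
$$Y_1=S^{-3/2},\qquad Y_2=S^{-1/2},\qquad Y_3=S^{1/2}.$$

**The Distribution.** There is one *ordinary* class, and there are *chain* classes $c\in\{-L,\dots,L\}$. Each chain class with $|c|<L$ has probability $1/S$. The classes $\pm L$ have probability $K^{2L}/S$ each, and the ordinary class has the remaining probability. We set $u(\pm L)=\pm Y_2$, and all other offsets are zero.

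In the ordinary class, a sample is a *tail* sample with probability $\epsilon_*$. In that case $\xi=-HW$, with $W$ uniform on $[1,2]$. Any other sample has $\xi=Y_1$ with probability $1/L$ and $\xi=-Y_1/(2L)$ otherwise, so its mean is positive and of order $Y_1$. By continuity, we can choose $\epsilon_*=\Theta(Y_1^2)$ and $H=\Theta(1/Y_1)$ so that $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$.

In a chain class, the law of $\xi$ depends on the *level* $\ell=\sigma c$. Put $f_{-L}=0$, and $f_\ell=\max\{\ell,1\}/L$ for $\ell>-L$.

- At level $L$, we set $\xi=0$. The correct label is $Y_2$.
- At level $-L$, we set $\xi=\pm Y_2/2$ with a uniform sign. The correct label is $0$.
- At a level with $|\ell|<L$, a sample is *heavy* with probability $\epsilon_\ell=K^{L-\ell}/S$. In that case $\xi=\pm Y_3$ with a uniform sign. Otherwise it is *light*, with $\xi=Y_2$ with probability $f_\ell$ and $\xi=-Y_2f_\ell/(1-f_\ell)$ with probability $1-f_\ell$.

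In every class and bucket,
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|=O(S^{-1/2}),\qquad\mathbb E\xi^2=O(1),\qquad\xi^2=O(S^3)=O(\sqrt d/S).\tag{5}$$
With probability $1-o(1)$, at least half of the blocks are ordinary. In those blocks, each sign of $\xi$ has probability at least $\eta/10$. Lemma 3.1 therefore gives $\lambda=\eta/40$.

**The Profile.** Profiles are integers $\theta$ with $|\theta|<L$, and only $\theta=0$ is typical. An ordinary block takes profile $0$. A block of class $\pm L$ takes profile $\pm(L-1)$.

In a block of class $c$ with $|c|<L$, the adversary *marks* every clean heavy sample. It also marks corruptible light samples independently, at the rate that makes the total marking probability exactly $\epsilon=K^{2L}/S$ in each bucket. Samples of the other classes are never marked.

Suppose that such a block has $s\le N$ samples and that none of them is marked. The block then takes each existing profile among $c-1$ and $c+1$ with probability $\frac14(1-\epsilon)^{-s}=\frac14+o(1)$. In all other cases it takes profile $c$.

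Overall, each neighboring profile has probability exactly $1/4$, and it never occurs together with a marked sample. Consequently, the joint law of the class, the profile and the mark of any one sample does not depend on $s$.

**The Labels.** Let $P_\ell^*$ give mass $f_\ell$ to $Y_2$ and mass $1-f_\ell$ to $0$. Define
$$P_\ell=(1-\eta)P^*_\ell+\eta\,\mathrm{Unif}(\mathcal Y).$$
In bucket $\sigma$ of a block with profile $\theta$, the adversary makes the labels follow $P_\ell$ with $\ell=\sigma\theta$. It relabels the corruptible samples independently, as follows.

*Ordinary blocks.* We have $P_0(0)\ge1-\eta$ and $P_0(Y_1)\geq1/L$. Hence $P_0$ dominates $1-\eta$ times the law of the correct label, both for tail samples and for the others. The adversary gives each of these two kinds of sample the label law $P_0$.

*Marked samples.* A marked sample is clean with probability at most $1/K\le\eta/4\le\min_yP_\ell(y)$. So the corruptible ones can be relabeled to give marked samples the label law $P_\ell$, for any $\ell$.

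*Unmarked samples of chain classes.* The true level $\ell'=\sigma c$ satisfies $|\ell-\ell'|\le1$, so $|P^*_\ell(y)-P^*_{\ell'}(y)|\le1/L\le\eta/8$. An unmarked sample is corruptible with probability $\eta+o(1)$. It is clean with label $y$ with probability $(1-\eta)P^*_{\ell'}(y)+o(1)$. Therefore the label law $P_\ell$ is obtained by drawing the corruptible labels from a law $Q=Q_{\ell,\ell'}$ that satisfies
$$Q(y)\ge\tfrac18-o(1)\ge\tfrac1{10}\qquad\text{for all }y\in\mathcal Y.$$

We make one modification. A corruptible sample *steers* if $\ell'=\ell-1$ and it is either heavy or at level $-L$. The label of a steering sample is drawn from
$$Q(y)+\mathrm{sgn}(\xi)\,\tau_\ell(y),$$
where $\tau_\ell$ is to be chosen with $\sum_y\tau_\ell(y)=0$ and $|\tau_\ell(y)|\le1/10$. Since the sign of $\xi$ is uniform, the overall label law remains $P_\ell$.

These rules have the following consequence:

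> $(\star)$ Given the class, the marks and the profile, the samples of a block are independent, and each pair $(\sigma_i,y_i)$ has law $\frac12P_{\sigma\theta}(y)$. This law depends only on the profile.

**Condition (a).** For $\ell=\sigma\theta$, define
$$T_\ell(y)=\mathbb E\big[\xi_i\,\mathbf 1\{\text{the profile is }\theta,\ y_i=y\}\ \big|\ \sigma_i=\sigma\big].$$
This quantity does not depend on the block size. By the symmetry $(\sigma,c,\theta)\mapsto(-\sigma,-c,-\theta)$, it depends on $(\sigma,\theta)$ only through $\ell$. By $(\star)$,
$$\mathbb E[\xi_i\mid\Pi]=\frac{T_\ell(y_i)}{\Pr[\theta]\,P_\ell(y_i)}.$$
Moreover $\sum_yT_\ell(y)=0$, because $\xi$ has mean zero given the class, bucket and mark.

We list the contributions to $T_\ell(y)$ in units of $S^{-3/2}$.

1. Ordinary samples contribute at most $2$ in absolute value, since they have $\mathbb E|\xi|\le2Y_1$.
2. Light samples come from at most three classes, each of probability $1/S$, and they have $\mathbb E|\xi|\le2Y_2$. They contribute at most $6$ in absolute value.
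3. Clean heavy samples are marked, so they come only from level $\ell$. Their contribution is at most $S^{3/2}\cdot\epsilon_\ell Y_3/S=K^{L-\ell}$ in absolute value.
4. Steering samples contribute $V_\ell\tau_\ell(y)$. Here $V_\ell=\frac{\eta}{4(1-\epsilon)}K^{L-\ell+1}$ if $\ell-1>-L$, and $V_\ell=\frac\eta2K^{2L}$ if $\ell-1=-L$. In both cases $V_\ell\ge\frac\eta4K^{L-\ell+1}$.
5. Every other sample has $\xi=0$, or has a uniform sign that is independent of its label and of the profile. These samples contribute $0$.

Thus $T_\ell(y)=S^{-3/2}\big(U_\ell(y)+V_\ell\tau_\ell(y)\big)$, where $U_\ell$ does not depend on any of the $\tau$'s. It satisfies $|U_\ell(y)|\le9K^{L-\ell}$ and $\sum_yU_\ell(y)=0$.

Choose $\tau_\ell=-U_\ell/V_\ell$. Then $\sum_y\tau_\ell(y)=0$ and $|\tau_\ell(y)|\le36/(\eta K)=1/10$, so this choice is admissible. It makes every $T_\ell(y)$ vanish, which proves (a).

**Condition (c).** Condition also on the class $c$. Consider the product experiment in which the samples and marks are i.i.d. and the labeling rule for $\theta$ is always used. We have $\Pr[\theta\mid c]\ge1/4$. By $(\star)$, the true conditional law of the $\xi_i$ therefore has density at most $4$ with respect to their conditional law in this experiment.

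In the product experiment, conditioning on $y_i$ increases the mean of $|\xi_i|$ or of $\xi_i^2$ by a factor of at most $1/P_\ell(y_i)\le4/\eta$. Now (5) gives (c), even conditionally on the class.

**Condition (b).** The profile is non-zero with probability $O(1/S)$. Suppose that it is zero. By $(\star)$, the block is then ordinary with probability $1-O(1/S)$ given $\Pi$.

In an ordinary block, being a tail sample is independent of the label, so the conditional second moment is $1+O(Y_1^2)$. In any other block it is $O(1)$, by the proof of (c). This proves (b), and Lemma 3.2 completes the proof of Theorem 1.3. ∎

## 4 Efficient Recovery from Fewer Samples

In this section we prove Theorem 1.4. The algorithms are essentially those of [DPT21], and the improvement is in their analysis. When $\rho=1$, the examples are almost surely in general position. We use two known results.

- For a set $I$ of at least $d$ points in general position, a deterministic polynomial-time algorithm finds an invertible $A$ such that the unit vectors $\hat x_i=Ax_i/\|Ax_i\|$ satisfy $\sum_{i\in I}\hat x_i\hat x_i^\top\succeq\frac{|I|}{2d}I_d$ [DPT21, Lemma 2.2].
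- Given a strong separation oracle, a point of a non-empty rational polyhedron of known bit complexity can be found in oracle-polynomial time [GLS88, Theorem 6.4.1].

**Algorithm 1: Separation oracle on query $w$**

1. Let $I=\{i:w\cdot x_i\ge0\}$.
2. If $w\neq0$ and $w\cdot x_i=y_i$ for more than half of $I$, return "Yes".
3. Compute $A$ for $I$, and powers of two $\omega_i$ such that $\|\omega_iAx_i\|\in(1/2,1]$.
4. Return $g=\sum_{i\in I}\omega_is_ix_i$, where $s_i=1$ if $w\cdot x_i\ge y_i$ and $s_i=-1$ otherwise.

*Proof of Theorem 1.4.* By Lemma 2.1, we may assume that every set $I$ has at least $\lambda m/2\ge8d/\gamma$ elements, of which at most a $(1/2-\gamma/4)$-fraction are corruptible. A non-zero $w^*$ is therefore accepted.

If $w\notin\{0,w^*\}$, then a clean sample with $w\cdot x_i=y_i$ lies on $w^\perp$ or on $(w-w^*)^\perp$. There are fewer than $2d$ such samples, so $w$ is not accepted.

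We claim that, with probability $0.99$, every set $I$ and every $r\ne0$ satisfy
$$\sum_{i\in I}b_i\,\omega_i|r\cdot x_i|>0.\tag{6}$$
Condition on the examples, and fix $I$ and a unit vector $r$. The numbers $a_i=|r\cdot\omega_iAx_i|$ satisfy $\sum a_i\ge\sum a_i^2\ge|I|/(8d)$. By Hoeffding's inequality, $\sum b_ia_i\ge\gamma|I|/(16d)$ except with probability $e^{-\gamma^2|I|/(64d)}$.

Take a union bound over the $m^{O(d)}$ sets $I$ and over a $\frac{\gamma}{32d}$-net of the sphere of size $(96d/\gamma)^d$. This succeeds for $m=\tilde O(d^2/(\lambda\gamma^2))$. Moving $r$ to the nearest net point changes the sum by at most $\gamma|I|/(32d)$. Since $A$ is invertible, (6) follows.

Now let $r=w-w^*\neq0$, and let $i\in I$ be clean. If $s_i=1$, then $w\cdot x_i\ge y_i\ge w^*\cdot x_i$. If $s_i=-1$, then $0\le w\cdot x_i<y_i=w^*\cdot x_i$. In both cases $s_i(r\cdot x_i)=|r\cdot x_i|$, so (6) gives $g\cdot(w-w^*)>0$.

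Hence, for $w^*\ne0$, Algorithm 1 is a strong separation oracle for $\{w^*\}$. We output the accepted query, or $0$ if no query is accepted within the time bound.

For a linear target, compute one matrix $A$ for the whole sample, and let $X$ have rows $\hat x_i$. We use the standard argument for $\ell_1$ embeddings [Tal90, CP15]. The projection $P$ onto the column space of $X$ has $P_{ii}\le2d/m$. Let $T=\{Xr:\|Xr\|_1\le1\}$, and let $\varepsilon$ be a uniform sign vector. Symmetrization and contraction give
$$\mathbb E\sup_{a\in T}\sum_i(\gamma-b_i)|a_i|\le2\,\mathbb E\sup_{a\in T}\varepsilon\cdot a\le2\,\mathbb E\|P\varepsilon\|_\infty\le4\sqrt{d\ln(2m)/m}.$$
For $m=\tilde O(d/\gamma^2)$, Markov's inequality shows that the supremum on the left is less than $\gamma$ with probability $9/10$. Then $\sum_ib_i|r\cdot\hat x_i|>0$ for all $r\ne0$. By the triangle inequality, $w^*$ is the unique minimizer of $\sum_i|y_i-w\cdot x_i|/\|Ax_i\|$, which is found by linear programming. ∎

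## 5 Conclusion

We determined the information-theoretic sample complexity of ReLU regression in the model of [DPT21], up to logarithmic factors. For examples in general position, we improved their efficient bound from cubic to quadratic in $d$. We also showed that low-degree tests need polynomially more than $d$ samples at every positive noise rate, in contrast with the linear case. Three questions remain open: the exact exponent for efficient recovery, whether it depends on the noise rate, and whether a super-linear lower bound follows from a standard hardness assumption.
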